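# A Finite Population Correction for Moment Generating Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sampling $m$ of $n$ values without replacement multiplies the variance of the sample mean by $(n-m)/(n-1)$. We prove a corresponding inequality for the whole moment generating function of an arbitrary population. If $K_m$ is the cumulant generating function of the centered sample sum, then

$$K_m(s)\le \frac{m(n-m)}{n-1}\,\frac{K_1(\rho s)}{\rho^2},\qquad \rho=\frac{n-2m}{n-2}.$$

The two sides agree to third order at $s=0$, and no other value of $\rho$ works. The inequality is one case of a monotonicity theorem that compares any two sample sizes. It follows that the optimal sub-Gaussian variance proxy of every population shrinks at least as fast as its variance. We give consequences for stratified sampling and vector data, and a Sanov-type bound with no prefactor.

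**KEYWORDS**

Sampling Without Replacement; Hoeffding's Reduction; Variance Proxy; Stratified Random Sampling; Elementary Symmetric Polynomials

## 1. Introduction

Concentration bounds for stratified sampling are usually built in three steps: bound the moment generating function of one draw, transfer that bound to the mean of a stratum's sample, and multiply across strata. With replacement the middle step is exact. For instance, if one draw has variance proxy $v$, meaning that $\mathbb E e^{s(X-\mu)}\le e^{vs^2/2}$ for all real $s$, then the mean of $m$ draws has proxy $v/m$.

Burgess and Chapman [1] isolate the middle step for sampling without replacement. Their bound for one draw has the form $\exp((\alpha D^2+\beta\sigma^2)s^2)$, where $D$ is the width of the data and $\sigma^2$ its variance. Their Lemmas 3.7 and 3.8 divide both terms by $m$. Their Lemma 3.9 instead multiplies the two terms by

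$$\bar\Omega_m^n=\sum_{k=m}^{n-1}\frac1{k^2}\qquad\text{and}\qquad\bar\Psi_m^n=\sum_{k=m}^{n-1}\frac n{k^2(k+1)}.$$

Neither rule is always better, so their algorithm evaluates both. The second also needs the one-draw bound for all distributions of the given width, because its martingale passes through subpopulations.

This raises a question about the transfer step itself. *If we know only the moment generating function of one draw, what can we say about $m$ draws, and does the exact finite population correction survive?*

In this paper we show that it does. The moment generating function of the centered sample sum is at most that of a rescaled independent sum with the same variance and skewness. For example, for 30 draws from any 100 numbers, the comparison is with $20/49$ times a sum of about $127.3$ independent draws. In particular, both factors above can be replaced by

$$\Phi_m^n=\frac{n-m}{m(n-1)}.$$

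Section 2 reviews earlier work and Section 3 collects five lemmas. Section 4 proves the comparison and applies it to stratified sampling. Sections 5 and 6 compare it with earlier bounds, Section 7 treats vector data, and Section 8 concludes.

## 2. Background

Hoeffding [2] showed that a sum drawn without replacement is dominated in the convex order by the sum drawn with replacement. Hence $K_m\le mK_1$. This retains all the information about the population but has no finite population correction. Ai, Chen, Kuželka and Wang [3] recently gave a comparison of this kind for U-statistics.

A second line of work obtains a correction after summarizing the population by its range and variance. It includes the martingale bounds of Serfling [4] and Bardenet and Maillard [5], and the bounds of Greene and Wellner [6,7] and Bertail and Clémençon [8]. Barber [9] and Lee and Kim [10] treat weighted sums of bounded exchangeable variables. Shekhar and Ramdas [11] use the exact large deviation rate, with a prefactor that grows with the number of distinct values.

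The closest result we know that retains both the population and a correction comes from inequalities for permanents. Sharpening Carlen, Lieb and Loss [12], Bristiel and Caputo [13] proved that, for a uniform permutation $\pi$ and nonnegative functions $h_j$,

$$\mathbb E\prod_jh_j(\pi(j))\le\prod_j\|h_j\|_{p_n},\qquad p_n=\frac{n\log n}{\log n!},$$

with norms taken under the uniform probability measure. Applied to the centered weights $\mathbf 1_{j\le m}-m/n$, this transfers a proxy $v$ to $p_n(1-m/n)v/m$. The excess $p_n-1$ is of order $1/\log n$. We replace $p_n$ by the optimal value $n/(n-1)$.

Several ingredients of our argument have precedents. Matching moments by changing the number of independent trials is an old approximation device [14]. Lee and Kim [10] reduce a Gaussian comparison to two-valued vectors. We also reduce to two values, by an identity that allows the comparison function to depend on the population. The hypergeometric moment identity in Lemma 3.4 is classical [15].

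## 3. Preliminaries

Let $x_1,\dots,x_n$, with $n\ge3$, have mean $\mu$, variance $\sigma^2$ and third central moment $\mu_3$. Let $X_1,X_2,\dots$ be drawn from them without replacement, and write

$$S_m=\sum_{j=1}^m(X_j-\mu),\qquad K_m(s)=\log\mathbb Ee^{sS_m}.$$

### 3.1. Elementary results

The first lemma is classical. It follows by expanding the powers and by noting that the centered values sum to zero.

**Lemma 3.1 (Moments and Complements).** *For $1\le m\le n-1$, we have $K_{n-m}(s)=K_m(-s)$ and*

$$\mathbb ES_m^2=\frac{m(n-m)}{n-1}\sigma^2,\qquad \mathbb ES_m^3=\frac{m(n-m)(n-2m)}{(n-1)(n-2)}\mu_3.$$

**Lemma 3.2 (Symmetric Variables).** *If $Y$ is symmetric on $\{-1,0,1\}$ and $w=\mathbb P(Y\ne0)\ge1/3$, then $\mathbb Ee^{sY}<e^{ws^2/2}$ for $s\ne0$.*

*Proof.* For $j\ge1$, the coefficients of $s^{2j}$ are $w/(2j)!$ and $w^j/(2^jj!)$. The ratio of the second to the first is $w^{j-1}(2j-1)!!\ge1$, with strict inequality for $j=3$. □

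### 3.2. Identities for tilted samples

We now regard the population as a variable in $\mathcal H=\{x\in\mathbb R^n:\sum_ix_i=0\}$. For $1\le m\le n-1$, let $\xi_1,\dots,\xi_n$ be the indicators of a uniform $m$-element subset, and set

$$F_m(x)=\frac1{m(n-m)}\log\mathbb E\exp\Big(\sum_ix_i\xi_i\Big).$$

The *tilted law* weights each subset in proportion to $\exp(\sum_ix_i\xi_i)$. The first and second derivatives of $m(n-m)F_m$ in a direction $d$ are the tilted mean and variance of $\sum_id_i\xi_i$.

The next identity has the same form for every sample size, which is what allows two sizes to be compared.

**Lemma 3.3 (Three Values).** *Suppose that $x_1>x_2>x_3$. Put $g_{ij}=(\partial_i-\partial_j)F_m(x)$ and $d=(g_{23},-g_{13},g_{12},0,\dots,0)$. Then $d\in\mathcal H$, the numbers $g_{12},g_{23},g_{13}$ are positive, and*

$$\partial_d^2F_m(x)=g_{12}g_{23}g_{13}\left(\coth\frac{x_1-x_2}2+\coth\frac{x_2-x_3}2-\coth\frac{x_1-x_3}2\right).\tag{1}$$

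*Proof.* Work under the tilted law. Exchanging $i$ and $j$ gives

$$\mathbb P(\xi_i=1,\xi_j=0)=e^{x_i-x_j}\,\mathbb P(\xi_i=0,\xi_j=1)>0.$$

The difference of these two probabilities is $m(n-m)g_{ij}$. Thus, for $i<j\le3$, we have $g_{ij}>0$ and

$$\mathbb E(\xi_i-\xi_j)^2=m(n-m)\,g_{ij}\coth\frac{x_i-x_j}2.$$

By construction $\sum_id_i=0$ and $\sum_id_i\mathbb E\xi_i=0$. Therefore

$$\operatorname{Var}\Big(\sum_id_i\xi_i\Big)=\mathbb E\Big(\sum_id_i\xi_i\Big)^2=-\sum_{i<j}d_id_j\,\mathbb E(\xi_i-\xi_j)^2,$$

and substitution gives (1). □

For populations with two values we use a differential equation instead. Fix $1\le k\le n-1$ and $p=k/n$. Let $a^{(k)}\in\mathcal H$ have its first $k$ coordinates equal to $1-p$ and the others equal to $-p$.

**Lemma 3.4 (Two Values).** *Let $z=z_m(s)=n\frac{d}{ds}F_m(sa^{(k)})$ and $b_m=1-2m/n$. For $s>0$, we have $0<z<1$ and*

$$\frac z2\coth\frac s2=p(1-p)+\frac{b_m(1-2p)}2z+\frac{1-b_m^2}4z^2+\frac{z'}n.\tag{2}$$

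*Moreover, with $T=\tanh(s/4)$,*

$$n(z-T)(1-zT)\le2T(1-z^2).\tag{3}$$

*Proof.* Under the tilted law, $H=\xi_1+\dots+\xi_k$ has probabilities proportional to $\binom kh\binom{n-k}{m-h}e^{sh}$. The ratio of consecutive probabilities gives

$$\mathbb E[H(n-k-m+H)]=e^s\,\mathbb E[(k-H)(m-H)].\tag{4}$$

Let $f=m/n$. By the definition of $z$,

$$\mathbb EH=mp+nf(1-f)z,\qquad\operatorname{Var}H=nf(1-f)z'.$$

Put $A=p-fz$ and $B=1-p-(1-f)z$. Then

$$A+B=1-z,\qquad\mathbb E(k-H)=(n-m)A,\qquad\mathbb E(m-H)=mB.$$

Dividing (4) by $m(n-m)$ gives $(1-A)(1-B)+z'/n=e^s(AB+z'/n)$, that is,

$$\frac z{e^s-1}=AB+\frac{z'}n.\tag{5}$$

Adding $z/2$ to both sides and expanding $AB$ gives (2).

The generating polynomial of a hypergeometric law has only real zeros [16]. Tilting and reflection preserve this property. Hence $m-H$ and $k-H$ are distributed as sums of $m$ and $n-m$ independent Bernoulli variables respectively, some possibly degenerate. By concavity of $t(1-t)$,

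$$\operatorname{Var}H\le mB(1-B),\qquad\operatorname{Var}H\le(n-m)A(1-A).$$

Averaging these bounds with weights $1-f$ and $f$ yields

$$z'\le A(1-A)+B(1-B)\le\frac{1-z^2}2.$$

Since $z(0)=0$ and $z'>0$, it follows that $0<z<1$. Using $AB\le(1-z)^2/4$ in (5), we obtain

$$\frac{4z}{e^s-1}-(1-z)^2\le\frac2n(1-z^2).$$

Because $e^s-1=4T/(1-T)^2$, the left side equals $(z-T)(1-zT)/T$. This proves (3). □

### 3.3. A hyperbolic function

Both identities lead to the same function. For $y>0$ and $0\le\rho<1$, define

$$J_\rho(y)=\frac{2(\coth y-\rho\coth\rho y)}{1-\rho^2},$$

where $\rho\coth\rho y$ means $1/y$ at $\rho=0$.

**Lemma 3.5.** *Let $T=\tanh(y/2)$.*

1. *$J_\rho(y)$ decreases in $\rho$, and $J_\rho(y+y')<J_\rho(y)+J_\rho(y')$ for $y,y'>0$.*
2. *If $\rho\ge1/2$, then $J_\rho(y)\ge2T/(1+\rho)$.*
3. *For every $\rho\in[0,1)$, we have $J_\rho(y)/T\ge1+(1-T^2)\left(\frac13+\frac{T^2}{15}\right)$.*

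*Proof.* The partial fraction expansion of $\coth$ gives

$$\frac{J_\rho(y)}y=4\sum_{r\ge1}\frac{\pi^2r^2}{(\pi^2r^2+y^2)(\pi^2r^2+\rho^2y^2)}.$$

This decreases in $\rho$ and strictly decreases in $y$, which proves part 1.

The function $t\coth t$ is convex, since its second derivative is $2(t\coth t-1)/\sinh^2t$. So $\coth y-\rho\coth\rho y$ is concave in $\rho$. It equals $(1-\rho)T$ at $\rho=1/2$ and at $\rho=1$, and is therefore at least $(1-\rho)T$ between them. This proves part 2.

Finally, letting $\rho\uparrow1$ in part 1 gives $J_\rho(y)\ge\coth y-y/\sinh^2y$. Substituting $y=2\operatorname{artanh}T$, the right side divided by $T$ is

$$1+\frac{1-T^2}{2T^2}\left(1-(1-T^2)\frac{\operatorname{artanh}T}T\right)=1+(1-T^2)\sum_{j\ge1}\frac{T^{2j-2}}{4j^2-1}.$$

Keeping two terms proves part 3. □

## 4. The Comparison Inequality and Stratified Sampling

We first fix the setting of the proof.

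**Definition 4.1 (Comparison context).** Let $1\le l<m\le n/2$, and put

$$\rho=\frac{n-2m}{n-2l},\qquad G(x)=\frac{F_l(\rho x)}{\rho^2},\qquad\Delta(x)=F_m(x)-G(x)\quad(x\in\mathcal H).$$

At $\rho=0$, we take $G$ to be its limit $\|x\|^2/(2n(n-1))$.

Both $F_l$ and its derivative along $\mathcal H$ vanish at the origin. So $F_l(\rho x)/\rho^2$ extends to a smooth function of $(\rho,x)$, and identities for its derivatives extend to $\rho=0$ by continuity.

### 4.1. Derivation of the inequality

We proceed through four theorems:

1. Theorem 4.2 shows that a maximizer of $\Delta$ takes at most two values.
2. Theorem 4.3 shows that it cannot take exactly two.
3. Theorem 4.4 deduces the comparison inequality.
4. Theorem 4.5 shows that its constants are forced.

**Theorem 4.2.** *In the context of Definition 4.1, a local maximizer of $\Delta$ has at most two distinct coordinates.*

*Proof.* Suppose, after relabelling, that $x_1>x_2>x_3$. At a critical point,

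$$(\partial_i-\partial_j)G=(\partial_i-\partial_j)F_m=g_{ij}.$$

Apply Lemma 3.3 to $F_l$ at $\rho x$ and rescale. This shows that $G$ satisfies (1), in the same direction $d$, with each $\coth y$ replaced by $\rho\coth\rho y$. Writing $y=(x_1-x_2)/2$ and $y'=(x_2-x_3)/2$, we get

$$\partial_d^2\Delta(x)=\frac{1-\rho^2}2\,g_{12}g_{23}g_{13}\big(J_\rho(y)+J_\rho(y')-J_\rho(y+y')\big).$$

This is positive by Lemma 3.5(1), which is impossible at a local maximum. □

**Theorem 4.3.** *In the context of Definition 4.1, no global maximizer of $\Delta$ has exactly two distinct coordinates.*

*Proof.* The cases $n=4,5$ are in Appendix A. Let $n\ge6$, and suppose that $sa^{(k)}$ is a maximizer with $s>0$. Up to relabelling, every two-valued point has this form.

Put $z=z_m(s)$ and $\tilde z(s)=z_l(\rho s)/\rho$. The first and second order conditions in $s$ give $z=\tilde z$ and $z'\le\tilde z'$. Since $\rho b_l=b_m$, Equation (2) for sample size $l$ becomes

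$$\frac{\tilde z}2\rho\coth\frac{\rho s}2=p(1-p)+\frac{b_m(1-2p)}2\tilde z+\frac{\rho^2-b_m^2}4\tilde z^2+\frac{\tilde z'}n.$$

Subtract this from (2). All terms involving $p$ or $b_m$ cancel, leaving

$$\frac{1-\rho^2}4\,zJ_\rho(s/2)=\frac{1-\rho^2}4z^2+\frac{z'-\tilde z'}n.$$

Therefore

$$z\ge J_\rho(s/2).\tag{6}$$

Write $T=\tanh(s/4)$, $u=1-T^2$ and $z=(1+\kappa)T$. We derive two incompatible inequalities for $\kappa$.

First, $\rho\le(n-4)/(n-2)$, and the latter number lies in $[1/2,1)$. By (6) and Lemma 3.5(1,2), we have $1+\kappa\ge(n-2)/(n-3)$. Equivalently, $n\kappa\ge1+3\kappa$. Since $1-zT>0$, inequality (3) now gives

$$(1+3\kappa)\big(1-(1+\kappa)T^2\big)\le2\big(1-(1+\kappa)^2T^2\big),$$

which simplifies to

$$3\kappa-\kappa^2T^2\le u.\tag{7}$$

Second, (6) and Lemma 3.5(3) give $\kappa\ge\kappa_0$, where $\kappa_0=u(1/3+T^2/15)\le2u/5$. Also $\kappa T=z-T<1$, and $t\mapsto3t-t^2T^2$ increases on $[0,1/T]$. Hence

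$$3\kappa-\kappa^2T^2\ge3\kappa_0-\kappa_0^2T^2=u+T^2\Big(\frac u5-\kappa_0^2\Big)>u,$$

because $\kappa_0^2\le4u^2/25<u/5$. This contradicts (7). □

We can now prove the main result.

**Theorem 4.4 (Comparison of Sample Sizes).** *Let $1\le l<n/2$, $l\le m\le n-l$ and $\rho=(n-2m)/(n-2l)$. For every population and every real $s$,*

$$\boxed{\ \frac{K_m(s)}{m(n-m)}\le\frac{K_l(\rho s)}{\rho^2\,l(n-l)}\ }\tag{8}$$

*where the right side means $\sigma^2s^2/(2(n-1))$ at $\rho=0$. If $l<m<n-l$, equality holds only when $s\sigma=0$. In particular, for $1\le m\le n-1$,*

$$K_m(s)\le\frac{m(n-m)}{n-1}\,\frac{K_1(\rho s)}{\rho^2},\qquad\rho=\frac{n-2m}{n-2}.\tag{9}$$

*Proof.* By Lemma 3.1, replacing $(m,s)$ with $(n-m,-s)$ leaves (8) unchanged. The case $m=l$ is trivial. So we may work in the context of Definition 4.1, and must show that $\Delta<0$ on $\mathcal H\setminus\{0\}$.

We first check that $\Delta(x)\to-\infty$ as $\|x\|\to\infty$. If $\rho=0$, then $G$ is quadratic while $F_m$ grows at most linearly.

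If $\rho>0$, let $M(x)$ be the average of the $l$ largest coordinates. It is continuous, positively homogeneous and positive on $\mathcal H\setminus\{0\}$, so it tends to infinity with $\|x\|$. Every $m$-element sum is at most $mM(x)$, and one $l$-element sum equals $lM(x)$. Thus

$$\Delta(x)\le\left(\frac1{n-m}-\frac1{\rho(n-l)}\right)M(x)+\frac{\log\binom nl}{\rho^2l(n-l)}.$$

The coefficient of $M(x)$ is negative, since

$$(n-m)(n-2l)-(n-l)(n-2m)=n(m-l)>0.$$

So $\Delta$ attains its maximum. By Theorems 4.2 and 4.3, every maximizer has all coordinates equal and is therefore the origin, where $\Delta=0$. Evaluating $\Delta$ at the vector $(s(x_i-\mu))_i$ gives the result. □

**Theorem 4.5 (Uniqueness).** *Fix $n,l,m$ as in Theorem 4.4. Suppose that real constants $c,r$ satisfy*

$$\frac{K_m(s)}{m(n-m)}\le c\,\frac{K_l(rs)}{r^2\,l(n-l)}$$

*for all populations and all real $s$, with the same convention at $r=0$. Then $c\ge1$, and $c=1$ forces $r=\rho$.*

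*Proof.* Take a population with $\mu_3\ne0$ and expand at $s=0$ using Lemma 3.1. The quadratic terms give $c\ge1$. If $c=1$, the right side minus the left side is

$$\frac{r(n-2l)-(n-2m)}{6(n-1)(n-2)}\,\mu_3s^3+O(s^4).$$

This must be nonnegative for both signs of $s$, so $r=\rho$. □

### 4.2. Variance proxies and the stratified bound

Let $v(Y)$ be the smallest variance proxy of $Y$. Define $v_+(Y)$ in the same way using only $s\ge0$. Both are at least $\operatorname{Var}Y$.

**Theorem 4.6 (Correction for Variance Proxies).** *For every population, $v(S_m)/(m(n-m))$ and $v_+(S_m)/(m(n-m))$ are nonincreasing on $1\le m\le n/2$. For $1\le m\le n-1$,*

$$v(S_m/m)\le\Phi_m^n\,v(X_1),\tag{10}$$

*and the factor $\Phi_m^n$ is optimal for every $n$ and $m$. The analogue of (10) for $v_+$ holds for all populations if and only if $m\le n/2$.*

*Proof.* Let $l<m\le n/2$. If $\rho>0$, insert the quadratic bound for $K_l$ into (8), and the factors $\rho^2$ cancel. If $\rho=0$, use (8) together with $v(S_l)\ge v_+(S_l)\ge\operatorname{Var}S_l$. This proves monotonicity. Taking $l=1$ gives both versions of (10) for $m\le n/2$, and $v(S_{n-m})=v(S_m)$ gives (10) for the remaining $m$.

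For optimality, take $\lfloor n/2\rfloor$ copies of each of $\pm1$, with one zero if $n$ is odd. Lemma 3.2 gives $v(X_1)=\sigma^2$, while $v(S_m/m)\ge\operatorname{Var}(S_m/m)=\Phi_m^n\sigma^2$.

Finally, take $n-1$ ones and a zero. Here $K_1''$ decreases on $s\ge0$, so $v_+(X_1)=\sigma^2$. Since $\mu_3<0$, Lemma 3.1 gives $\mathbb ES_m^3>0$ for $n/2<m<n$. Hence $v_+(S_m)>\operatorname{Var}S_m$, and the one-sided version fails. □

Now let stratum $i$ have size $n_i\ge3$, mean $\mu_i$ and weight $\tau_i$. Let one draw from it have centered cumulant generating function $K^{(i)}$ and variance proxy $v_i$. Sample the strata independently, without replacement and with fixed sizes $1\le m_i<n_i$. Write $\chi_i$ for the sample means and $Z=\sum_i\tau_i(\chi_i-\mu_i)$.

**Theorem 4.7 (Stratified Bound).** *With $\rho_i=(n_i-2m_i)/(n_i-2)$,*

$$\log\mathbb Ee^{sZ}\le\sum_i\frac{m_i(n_i-m_i)}{n_i-1}\,\frac{K^{(i)}(\rho_i\tau_is/m_i)}{\rho_i^2}.$$

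*In particular, for $0<t<1$,*

$$\mathbb P\left(|Z|>\sqrt{2\log(2/t)\sum_i\tau_i^2\,\Phi_{m_i}^{n_i}v_i}\right)\le t.\tag{11}$$

*Proof.* The first claim follows from independence and (9). Its right side is at most $\frac{s^2}2\sum_i\tau_i^2\Phi_{m_i}^{n_i}v_i$. Chernoff's bound on each tail gives (11). □

Lemma 3.5 of [1] allows $v_i=\sigma_i^2+2D_i^2/17$. With this choice, (11) is the variance-assisted bound of [1, Theorem 4.2] with both factors replaced by $\Phi_{m_i}^{n_i}$.

## 5. Numerical Comparison

The new factor is never larger than any of the factors in [1]. Clearly $\Phi_m^n\le1/m$, and termwise comparison gives

$$\Phi_m^n=\frac n{n-1}\sum_{k=m}^{n-1}\frac1{k(k+1)}\le\bar\Omega_m^n\le\bar\Psi_m^n.$$

If $n\to\infty$ with $m/n\to f\in(0,1)$, then $\bar\Psi_m^n/\Phi_m^n\to(1+f)/(2f)$. Table 1 evaluates the factors for a population of 100.

| Rule | Applies to | $m=10$ | $m=30$ | $m=50$ |
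|---|---|---|---|---|
| Hoeffding's reduction [2] | any proxy | 0.1000 | 0.0333 | 0.0200 |
| $\bar\Omega_m^n$ [1] | width term | 0.0951 | 0.0238 | 0.0102 |
| $\bar\Psi_m^n$ [1] | variance term | 0.5116 | 0.0512 | 0.0151 |
| Permanent inequality [13] | any proxy | 0.1139 | 0.0295 | 0.0127 |
| $\Phi_m^n$ (Theorem 4.6) | any proxy | **0.0909** | **0.0236** | **0.0101** |

*Table 1. Factors that transfer a bound for one draw to the sample mean, for $n=100$.*

## 6. Discussion

Any bound on $K_1$ can be inserted into (9). Hoeffding's lemma, for example, gives the form of Serfling's inequality discussed in [6]. However, (9) contains information that no inequality based on range and variance can supply.

To see this, let $d\ge4$ be a power of two, and consider the population of all $n=2^d$ sums of $d$ signs. It has range $[-d,d]$ and $v(X_1)=\sigma^2=d$. By (10), $v(S_m)=\operatorname{Var}S_m\le md$ at every sample size.

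Compare it with the population that has a fraction $1/(2d)$ of its values at each of $\pm d$ and the rest at zero. The size, range and variance are the same. For $m\le n/(4d)$, this population has $\mathbb P(S_m=md)\ge(4d)^{-m}$, so Chernoff's bound forces

$$v(S_m)\ge\frac{md^2}{2\log4d}.$$

Any proxy computed from range and variance alone is therefore too large for the first population by an unbounded factor.

Theorem 4.4 is also an algebraic statement. Let $E_m(y)$ be the average of the products of $m$ distinct coordinates of a positive vector $y$ with $\prod_iy_i=1$. For exponentials, Hoeffding's reduction is Maclaurin's inequality $E_m\le E_1^m$. For $l<m<n/2$, inequality (8) gives the companion chain

$$E_m(y)^{1/(m(n-m))}\le E_l(y_1^\rho,\dots,y_n^\rho)^{1/(\rho^2l(n-l))}.$$

The comparison has limits. It concerns exponential moments and does not assert a convex order. For $1<m<n/2$, the bound $mK_1(s)$ is smaller than (9) once $|s|$ is large enough, so the two should be combined for extreme deviations. Also, Theorem 4.7 assumes fixed sample sizes and known proxies. It does not cover the data-dependent allocation of [1].

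## 7. Multidimensional Extension

The constants in (9) do not depend on the population, so the inequality applies to every linear functional of vector data.

**Theorem 7.1 (Vector Bound).** *In the setting of Theorem 4.7, let the data be vectors. Suppose that one draw $X$ from stratum $i$ satisfies $\log\mathbb Ee^{\langle s,X-\mu_i\rangle}\le\frac12\langle s,\Sigma_is\rangle$ for all $s$, with $\Sigma_i$ positive semidefinite. Put $V=\sum_i\tau_i^2\Phi_{m_i}^{n_i}\Sigma_i$. Then, for $t>0$,*

$$\mathbb P\left(\|Z\|^2>\operatorname{tr}V+2\sqrt{t\operatorname{tr}V^2}+2t\|V\|\right)\le e^{-t}.$$

*Proof.* Independence and (10) give $\log\mathbb Ee^{\langle s,Z\rangle}\le\frac12\langle s,Vs\rangle$ for every $s$. Hsu, Kakade and Zhang [17] prove that this condition implies the stated tail bound. □

Applying (9) to all functions of the data gives a bound for the empirical distribution. The conditioning argument is the one used by Csiszár [18] for independent samples.

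**Theorem 7.2 (Sanov-Type Bound).** *Let $P$ be the empirical distribution of a population of $n$ objects, and let $\hat P$ be that of $m$ draws without replacement, where $1\le m<n/2$. Put*

$$\rho=\frac{n-2m}{n-2},\qquad m^*=\frac{m(n-m)}{(n-1)\rho^2},\qquad\theta=\frac{(n-1)\rho}{n-m}\in(0,1].$$

*For every convex set $\Gamma$ of distributions on the support of $P$,*

$$\mathbb P(\hat P\in\Gamma)\le\exp\Big(-m^*\inf_{Q\in\Gamma}\mathrm{KL}\big((1-\theta)P+\theta Q\,\big\|\,P\big)\Big).$$

*Proof.* Assume that the event has positive probability, and let $Q=\mathbb E[\hat P\mid\hat P\in\Gamma]$. Then $Q\in\Gamma$ by convexity. For any function $h$ with $Ph=0$, Jensen's inequality and (9) at $s=1/\rho$ give

$$\log\mathbb P(\hat P\in\Gamma)+\frac m\rho Qh\le\log\mathbb E\exp\Big(\frac m\rho\hat Ph\Big)\le m^*\log Pe^h.$$

Since $m/\rho=m^*\theta$, it follows that

$$-\log\mathbb P(\hat P\in\Gamma)\ge m^*\Big(\big((1-\theta)P+\theta Q\big)h-\log Pe^h\Big).$$

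The right side is unchanged by adding a constant to $h$. Taking the supremum over all $h$ gives the relative entropy. □

The exponent is not the exact large deviation rate used in [11], but there is no prefactor, however many distinct values the population takes.

## 8. Conclusions and Future Work

The moment generating function of one draw controls that of a whole sample with the exact finite population correction, provided its argument is rescaled by $(n-2m)/(n-2)$. This determines the optimal transfer rule for variance proxies, and shows that their ratio to the variance is nonincreasing until half the population has been drawn.

We have not settled the corresponding question for unequal weights. For real $a_1,\dots,a_n$ with mean $\bar a$, is it always true that

$$v\Big(\sum_ja_jX_j\Big)\le\frac n{n-1}\,v(X_1)\sum_j(a_j-\bar a)^2\,?$$

Theorem 4.6 proves this when the weights take two values, and [13] gives it in general with $p_n$ in place of $n/(n-1)$.

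## Appendix A. Populations of Four and Five Values

We complete the proof of Theorem 4.3. For $n=4,5$, the only sample sizes in Definition 4.1 are $l=1$ and $m=2$. Allowing either sign of $s\ne0$, it suffices to consider $x=sa^{(k)}$ with $k\in\{1,2\}$.

Let $n=4$, so that $\rho=0$. If $k=1$, the sample sum is $\pm s/2$ with equal probabilities. If $k=2$, it is $-s,0,s$ with probabilities $1/6,2/3,1/6$. In both cases Lemma 3.2 gives $\Delta(x)<0=\Delta(0)$.

Let $n=5$, so that $\rho=1/3$, and put $w=e^{s/3}\ne1$. At a critical point, $(\partial_1-\partial_5)F_2=(\partial_1-\partial_5)G$. This reads

$$\frac{(w^3-1)\big((k-1)w^3+4-k\big)}{6W}=\frac{3(w-1)}{4(kw+5-k)},$$

where $W=\binom k2w^6+k(5-k)w^3+\binom{5-k}2$. Equivalently,

$$9W-2(w^2+w+1)\big((k-1)w^3+4-k\big)(kw+5-k)=0.$$

The left side equals $30(w-1)^2(w+1)$ for $k=1$, and $5(w-1)^2(w^4-3w^2+2w+3)$ for $k=2$. Both are positive, because $w>0$ and $w^4-3w^2+3>0$. So there is no two-valued critical point. □
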